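# A Short Proof of the Optimal Temperature in Ensembles of Random Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random classifiers that are individually close to a coin toss can be accurate when they vote together. Muscarnera, Loreti, Todeschini, Fumagalli and Regazzoni weighted $n$ random perceptrons in dimension $d$ by a Gibbs measure. For Gaussian data, they derived through a chain of approximations that the best inverse temperature is $\pi\sqrt{d-2}$, whatever the teacher and the value of $n$. We give a short and complete proof. Once the angle between the input and the teacher's hyperplane is fixed, the votes are independent, and the problem reduces to maximizing $be^{-b^2/2}$. The result holds for the global minimizers of the true expected loss as $n,d\to\infty$, with no relation between $n$ and $d$.

## 1 Introduction

A network with a random hidden layer can classify well if its output weights are chosen well. Usually these weights are trained jointly. Muscarnera et al. [1] instead set each weight from the loss $\mathcal L$ of its own neuron, obtaining the classifier

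$$
\hat y_\beta(\mathbf x)=\operatorname{sign}\Big(\sum_{i=1}^n e^{-\beta\mathcal L(\mathbf w_i)}\operatorname{sign}(\mathbf w_i^T\mathbf x)\Big).\tag{1}
$$

At $\beta=0$ the labels play no role, and at $\beta=\infty$ only the best perceptron is heard. Which value in between is optimal, and why should it depend on the dimension alone?

The main result of [1] is that, for Gaussian data and large $n$ and $d$, the optimum is approximately $\pi\sqrt{d-2}$. We prove this by working at a fixed angular margin of the input. In the limit, one and the same temperature is optimal at every margin. The ratio $n/d$ affects only the distribution of the rescaled margin, so it cannot move the optimum.

Section 2 reviews earlier work. Section 3 states the theorem and makes the change of variables on which the proof rests. Section 4 compares the resulting loss profile with an experiment in [1], and Section 5 gives a physical reading. Appendix A completes the proof. Appendices B and C contain complements.

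## 2 Related work

The model, the value $\pi\sqrt{d-2}$, and the idea of finding it from a central limit theorem are due to [1]. Theirs is the only earlier derivation we know of. It occupies Appendices A–C of that paper and proceeds as follows.

1. The total vote is treated as a normal variable, although its terms are dependent through the common input.
2. Its mean and variance are approximated by linearizing an arcsine and replacing $1/\|\mathbf w\|$ by a constant. The replacement is supported numerically, and the constant is estimated from an inverse chi-square moment.
3. The resulting signal-to-noise function $\xi$ is differentiated.

Here one exact change of variables and Lemma 1 replace all three steps. The rest of our proof establishes a point that [1] takes for granted, namely that minimizers of the true loss follow those of its limit. The deepest tool is the central limit theorem for independent variables.

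The ingredients are classical. Separating the teacher's field from the students' noise is standard in the statistical mechanics of learning [2], and Miyoshi, Hara and Okada [3] use it for majority votes of trained perceptrons. Weighted votes of independent experts are studied in [4, 5]. Working at biases of order $n^{-1/2}$, and comparing with the unbiased case through a likelihood ratio, comes from the testing theory of Pitman and Le Cam [6]. Lemma 3 uses the Walsh expansion [7]. An optimal ensemble temperature also appears in the replica analysis of Boltzmann machines in [8], which concerns a different model.

## 3 Optimal temperature for Gaussian data classification

We adopt the infinite-data setting of [1, Appendix A]. Let $\mathbf x,\mathbf w_1,\dots,\mathbf w_n$ be independent $\mathcal N(\mathbf 0,\mathbf I_d)$ vectors. A unit teacher vector $\mathbf w_*$ gives labels $y_*(\mathbf x)=\operatorname{sign}(\mathbf w_*^T\mathbf x)$. The loss of a perceptron and the expected loss of the ensemble are

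$$
\mathcal L(\mathbf w)=\mathbb P_{\mathbf x}\big[\operatorname{sign}(\mathbf w^T\mathbf x)\ne y_*(\mathbf x)\big],\qquad
\bar L(\beta)=\tfrac12-\tfrac12\,\mathbb E\big[\hat y_\beta(\mathbf x)\,y_*(\mathbf x)\big].
$$

Thus a tie counts as half an error. For $0<\beta<\infty$ the weights are independent and have no atoms, so ties have probability zero and $\bar L$ is continuous. We let $\hat y_\infty$ be the best of the $n$ perceptrons, which is the almost sure limit of (1).

Throughout, we write

$$
k=d-2,\qquad b=\frac{\beta}{\pi\sqrt{k}},\qquad \rho(b)=b\,e^{-b^2/2},\qquad \rho(\infty)=0.
$$

The unique maximizer of $\rho$ on $[0,\infty]$ is $b=1$.

> **Theorem.** The function $\bar L$ does not depend on the teacher. For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for all $n,d\ge n_0$, the function $\bar L$ attains its minimum on $[0,\infty]$, and every minimizer $\beta^*$ satisfies
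> $$\Big|\frac{\beta^*}{\pi\sqrt{d-2}}-1\Big|<\varepsilon .$$

In particular, the optimal inverse temperature is finite and, to leading order, independent of $n$. The optimal ensemble also has strictly smaller expected loss than its best member.

In [1] the result is phrased as saying that the optimum is approximated by the maximizer of $\xi$. Appendix B shows in one line that this maximizer is exactly $\pi\sqrt{d-2}$. Appendix C shows that the approximation cannot be upgraded to an equality for $\bar L$.

**The change of variables.** Take $\mathbf w_*$ as the north pole and write

$$
\frac{\mathbf w_i}{\|\mathbf w_i\|}=\sin\theta_i\,\mathbf w_*+\cos\theta_i\,\mathbf u_i,\qquad
\frac{\mathbf x}{\|\mathbf x\|}=\sin\tau\,\mathbf w_*+\cos\tau\,\mathbf u .
$$

The latitudes $\theta_i,\tau$ have density proportional to $\cos^k$ on $(-\pi/2,\pi/2)$. The vectors $\mathbf u_i,\mathbf u$ are uniform on the equator. All these variables are independent. Replacing $\mathbf x$ by $-\mathbf x$ reverses the label and every vote, so we may condition on $\tau>0$. The label is then $+1$.

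Two perceptrons at angle $\varphi$ disagree with probability $\varphi/\pi$, because the projection of $\mathbf x$ on their plane has uniform direction. Hence $\mathcal L(\mathbf w_i)=\frac12-\theta_i/\pi$. Put

$$
\gamma_i=\sqrt k\,\theta_i,\qquad g_i=\sqrt k\tan\theta_i,\qquad h_i=\sqrt k\,\mathbf u_i^T\mathbf u,\qquad t=\sqrt n\,\tau .
$$

Up to a common factor, perceptron $i$ has weight $e^{b\gamma_i}$. Its vote is

$$
\sigma_i(t)=\operatorname{sign}\big(h_i+g_i\tan(t/\sqrt n)\big).
$$

Given $\mathbf x$, the $2n$ variables $\gamma_i,h_i$ are independent, and their laws depend only on $d$. We therefore have the exact formula

$$
1-2\bar L(\beta)=\int_0^{\pi\sqrt n/2}A(b,t)\,p(t)\,dt,\qquad
A(b,t)=\mathbb E\operatorname{sign}\sum_{i=1}^n e^{b\gamma_i}\sigma_i(t),\tag{2}
$$

where $p(t)\propto\cos^k(t/\sqrt n)$ is the density of the rescaled margin $t$. The teacher does not appear in (2), which proves the first assertion of the Theorem.

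The sum in (2) has independent terms. Appendix A shows that

$$
A(b,t)\to2\Phi\big(\kappa\rho(b)t\big)-1,\qquad\kappa=\sqrt{2/\pi},
$$

where $\Phi$ is the standard normal distribution function. So $b=1$ is best in the limit at every margin. To pass to the integral, we use only that $p$ is decreasing.

## 4 Comparison with a numerical experiment

The same limit gives the whole loss profile (Appendix B). If $n/d\to\alpha\in(0,\infty)$ and $b<\infty$ is fixed, then

$$
\bar L\big(b\pi\sqrt{d-2}\big)\longrightarrow
\mathbb E\,\Phi\big(-\kappa\rho(b)\sqrt\alpha\,|Z|\big)
=\frac1\pi\operatorname{arccot}\Big(\sqrt{\tfrac{2\alpha}{\pi}}\;b\,e^{-b^2/2}\Big).\tag{3}
$$

Here and below, $Z\sim\mathcal N(0,1)$.

The normal approximation in [1] leads instead to $\Phi(-\frac2\pi\rho(b)\sqrt\alpha)$, which is (3) with $|Z|$ replaced by its mean. It thus locates the minimum correctly, but does not give its value.

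The example in [1, Appendix E] has $n=20000$, $d=500$ and $b=1$. For these values (3) gives $0.10$, and the normal approximation gives $0.007$. The reported errors are $0.099$ on training data and $0.138$ on test data. The comparison is only indicative, since that experiment estimates $\mathcal L$ from $10^4$ samples.

## 5 Physical interpretation, future work and conclusion

The votes behave as non-interacting spins in a weak external field, whose strength is the margin of the input. The susceptibility of spin $i$ is proportional to $g_i$, which is asymptotically standard normal.

Cooling has two effects. It shifts the weighted mean of the $g_i$ to $b$, which raises the signal. It also reduces the effective fraction of voters to $(\mathbb Ee^{bZ})^2/\mathbb Ee^{2bZ}=e^{-b^2}$, which multiplies the noise by $e^{b^2/2}$. The ratio of the two effects is $\rho(b)$. At the optimum, the effective fraction of voters is $1/e$.

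The observations in [1] on finite training sets and on MNIST are experimental, and we have not addressed them. With an empirical loss the weights depend on a shared sample, so (2) would have to be modified.

## References

[1] L. Muscarnera, L. Loreti, G. Todeschini, A. Fumagalli and F. Regazzoni, "Emergence of structure in ensembles of random neural networks," arXiv:2505.10331, 2025.

[2] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[3] S. Miyoshi, K. Hara and M. Okada, "Analysis of ensemble learning using simple perceptrons based on online learning theory," arXiv:cond-mat/0403632, 2004.

[4] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *International Economic Review*, vol. 23, 1982.

[5] D. Berend and A. Kontorovich, "Consistency of weighted majority votes," arXiv:1312.0451, 2013.

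[6] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[7] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[8] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco and R. Monasson, "Replica theory of spherical Boltzmann machine ensembles," arXiv:2604.17936, 2026.

## Appendix A. Proof of the optimal $\beta$

Assume $d\ge10$. Limits are taken along an arbitrary sequence with $n,d\to\infty$, and constants do not depend on $n$ or $d$. We drop the index $i$ when discussing one perceptron, and regard $g$ as a function of $\gamma$.

**One perceptron.** The density of $\gamma$ is proportional to $\cos^k(\gamma/\sqrt k)$. Pointwise, this tends to $e^{-\gamma^2/2}$, and $g\to\gamma$. From $|\sin u|\le|u|$ and $\cos u\le e^{-u^2/2}$ on $(-\pi/2,\pi/2)$ we get $|g|^j\cos^k(\gamma/\sqrt k)\le|\gamma|^je^{-\gamma^2/4}$ for $0\le j\le4$. Dominated convergence gives

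$$
\mathbb Ef_n(\gamma)\to\mathbb Ef(Z)\quad\text{if } f_n\to f\text{ pointwise and }|f_n|\le C(1+g^4)e^{C|\gamma|}.\tag{4}
$$

Let $\psi(s)=\mathbb E\operatorname{sign}(h+s)$. Its derivative is twice the density of the scaled spherical coordinate $h$:

$$
\psi'(s)=\kappa_d\,(1-s^2/k)_+^{(k-2)/2},\qquad\kappa_d\to\kappa .
$$

So $\psi$ is odd, nondecreasing, concave on $[0,\infty)$, and tends to $2\Phi-1$. Also $|\psi'|\le\kappa_d$ and $|\psi''(s)|\le\kappa_d|s|e^{-s^2/4}\le\kappa_d$.

The bias of a vote is $m(t)=\mathbb E[\sigma(t)\mid\gamma]=\psi\big(g\tan(t/\sqrt n)\big)$. By the chain rule and Taylor's formula, for fixed $M$ and $0\le t\le M\le\sqrt n$,

$$
|m|,\ |\partial_tm|,\ |\partial_t^2m|\le\frac{C_M(1+g^2)}{\sqrt n},\qquad \sqrt n\,m(t)\to\kappa t\gamma\ \text{ pointwise}.\tag{5}
$$

**Lemma 1 (the limit).** *If $b_n\to b<\infty$ and $t>0$ is fixed, then $A(b_n,t)\to2\Phi(\kappa\rho(b)t)-1$.*

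*Proof.* Let $Y=e^{b_n\gamma}\sigma(t)$. By (4) and (5), $\mathbb E|Y|^3$ is bounded and

$$
\sqrt n\,\mathbb EY\to\kappa t\,\mathbb E[Ze^{bZ}]=\kappa t\,be^{b^2/2},\qquad\mathbb EY^2\to\mathbb Ee^{2bZ}=e^{2b^2}.
$$

By Lyapunov's central limit theorem, $n^{-1/2}\sum_iY_i$ converges in law to $\mathcal N(\kappa tbe^{b^2/2},e^{2b^2})$. The ratio of its mean to its standard deviation is $\kappa\rho(b)t$. ∎

This identifies the optimum. The next three lemmas show that large margins, small margins and very low temperatures cannot displace it.

**Lemma 2 (large margins).** *There is $C_0$ such that $1-A(1,t)\le C_0/t^2$ for all $0<t<\pi\sqrt n/2$.*

*Proof.* Let $\tau=t/\sqrt n$ and $Y=e^\gamma\sigma(t)$. Since $\tau/2\le\min(1,\tan\tau)$, symmetry of $\gamma$ and concavity of $\psi$ give

$$
\mathbb EY=\mathbb E\big[\sinh|\gamma|\;\psi(|g|\tan\tau)\big]\ge\tfrac\tau2\,\mathbb E\big[\sinh|\gamma|\;\psi(|g|)\big]\ge c\tau .
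$$

Here $c>0$ is absolute, because the last expectation is positive and has a positive limit by (4). Chebyshev's inequality gives $1-A(1,t)\le2\,\mathbb P[\sum_iY_i\le0]\le2\,\mathbb Ee^{2\gamma}/(c^2t^2)$, and $\mathbb Ee^{2\gamma}$ is bounded by (4). ∎

**Lemma 3 (small margins).** *We have $A(b,0)=0$. For $0\le t\le M\le\sqrt n$ and all $b\in[0,\infty]$, $|\partial_t^2A(b,t)|$ is bounded by a constant depending only on $M$.*

*Proof.* Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, independent of $\boldsymbol\gamma=(\gamma_i)$. Given $\boldsymbol\gamma$, the law of the votes has density $\prod_i(1+\epsilon_im_i)$ with respect to that of $\boldsymbol\epsilon$. Hence, for any $F(\boldsymbol\gamma,\boldsymbol\sigma)\in[-1,1]$ that is odd in $\boldsymbol\sigma$,

$$
\mathbb EF(\boldsymbol\gamma,\boldsymbol\sigma)=\mathbb E\Big[F(\boldsymbol\gamma,\boldsymbol\epsilon)\sum_{\emptyset\ne I\subseteq[n]}\epsilon_Im_I\Big],\qquad\epsilon_I=\prod_{i\in I}\epsilon_i,\quad m_I=\prod_{i\in I}m_i.\tag{6}
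$$

Take $F$ to be the output of the ensemble. At $t=0$ every $m_i$ vanishes, so $A(b,0)=0$.

On the right of (6) only $m_I$ depends on $t$, and (5) allows differentiation under the expectation. If $|I|=r$, then $\partial_t^2m_I$ is a sum of $r^2$ products of $r$ independent factors. By (4) and (5), each factor has second moment at most $C/n$, with $C$ depending only on $M$. The $\epsilon_I$ are orthonormal, so Cauchy–Schwarz gives

$$
|\partial_t^2A|^2\le\sum_{I\neq\emptyset}\mathbb E(\partial_t^2m_I)^2\le\sum_{r=1}^n\binom nr r^4\Big(\frac Cn\Big)^r\le\sum_{r\ge1}\frac{r^4C^r}{r!}<\infty.\qquad∎
$$

Without differentiating, the same use of Cauchy–Schwarz in (6) shows that, for any bias $m$ that is a function of $\gamma$,

$$
|\mathbb EF(\boldsymbol\gamma,\boldsymbol\sigma)|^2\le(1+\mathbb Em^2)^n-1\le e^{n\mathbb Em^2}-1.\tag{7}
$$

**Lemma 4 (low temperatures).** *If $b_n\to\infty$ and $t>0$ is fixed, then $\limsup A(b_n,t)\le0$.*

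*Proof.* Since $A(\infty,t)=\lim_{b\to\infty}A(b,t)$, we may assume that each $b_n$ is finite. Fix $K>0$. We compare the true vote $S$ with the vote of the best perceptrons alone, at twice the margin:

$$
S=\sum_ie^{b_n\gamma_i}\sigma_i(t),\qquad\tilde S=\sum_{\gamma_i>K}e^{b_n\gamma_i}\sigma_i(2t).
$$

When $\gamma_i>0$ we have $\sigma_i(2t)\ge\sigma_i(t)$. Let $J$ count the indices with $\gamma_i>K+1$ for which this inequality is strict. Then

$$
\tilde S-S\ge e^{b_nK}\big(2e^{b_n}J-R\big),\qquad R=\sum_{\gamma_i\le K}e^{b_n(\gamma_i-K)}\sigma_i(t).
$$

The variable $R$ is a sum of $n$ independent terms, each bounded by $1$ and of mean $O(n^{-1/2})$. So $\mathbb ER^2=O(n)$. The variable $J$ is binomial, and by (4) and (5) its mean is

$$
\tfrac n2\,\mathbb E\big[(m(2t)-m(t))\mathbf 1_{\gamma>K+1}\big]\sim\sqrt n\;\tfrac{\kappa t}2\,\mathbb E[Z\mathbf 1_{Z>K+1}].
$$

Thus $J/\sqrt n$ tends in probability to a positive constant. As $e^{b_n}\to\infty$, we get $\mathbb P[\tilde S\ge S]\to1$.

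The sum $\tilde S$ ignores the votes with $\gamma_i\le K$, so we may replace those by fair signs. Applying (7) with bias $m(2t)\mathbf 1_{\gamma>K}$, and then (4) and (5), we obtain

$$
\limsup A(b_n,t)\le\limsup\mathbb E\operatorname{sign}\tilde S\le\Big(\exp\big(4\kappa^2t^2\,\mathbb E[Z^2\mathbf 1_{Z>K}]\big)-1\Big)^{1/2}.
$$

Let $K\to\infty$. ∎

**Proof of the Theorem.** The loss is continuous for $|b-1|\le\varepsilon$. It therefore suffices to show that, for all large $n$ and $d$, every $b$ with $|b-1|\ge\varepsilon$ has strictly larger loss than $b=1$.

Suppose not. By compactness there is a sequence with $n,d\to\infty$ and $b_n\to b\in[0,\infty]\setminus\{1\}$, along which $b_n$ is at least as good as $1$. Put

$$
\Delta_n(t)=A(1,t)-A(b_n,t),\qquad\Delta(t)=2\Phi(\kappa\rho(1)t)-2\Phi(\kappa\rho(b)t).
$$

Lemmas 1 and 4 give $\liminf\Delta_n(t)\ge\Delta(t)>0$ for every $t>0$. Let $\delta=\frac12\int_0^1\Delta(t)\,dt$, and fix $M>\max(1,C_0/\delta)$.

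Since $\rho(b)<\rho(1)$, the function $\Delta(t)/t$ extends to a continuous, strictly positive function on $[0,M]$. By Lemma 3, the functions $\Delta_n(t)/t=\int_0^1\Delta_n'(st)\,ds$ have a common Lipschitz constant there. Applying the pointwise bound on a sufficiently fine finite grid, we conclude that eventually $\Delta_n\ge\Delta/2$ on all of $[0,M]$.

For $t>M$, Lemma 2 gives $\Delta_n(t)\ge-C_0/t^2$. Finally, $p\ge p(1)$ on $[0,1]$ and $p\le p(1)$ beyond $1$. Hence eventually

$$
\int_0^{\pi\sqrt n/2}\Delta_n(t)\,p(t)\,dt\ \ge\ p(1)\Big(\delta-\frac{C_0}M\Big)>0 .
$$

By (2), $b_n$ is then strictly worse than $1$, a contradiction. ∎

## Appendix B. The maximizer of $\xi$ and the loss profile

In our variables, the function $\xi$ of [1, Eq. (2)] is

$$
\xi(\beta)=\frac{e^{b^2/2}\,b/(\pi\sqrt k)}{\sqrt{e^{2b^2}-4e^{b^2}b^2/(\pi^2k)}}=\Big(\frac{\pi^2k}{\rho(b)^2}-4\Big)^{-1/2}\qquad(\beta>0,\ d\ge3).
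$$

This is increasing in $\rho(b)$. Its unique maximizer is therefore $b=1$, that is, $\beta=\pi\sqrt{d-2}$.

To prove (3), note that $t$ has the law of $\sqrt{n/k}\,|\gamma|$. When $n/d\to\alpha$, its density $p$ converges pointwise to that of $\sqrt\alpha|Z|$, and hence in $L^1$ by Scheffé's lemma. Since $|A|\le1$, formula (2) and Lemma 1 give the limit in (3).

For the closed form, let $Z'$ be an independent copy of $Z$ and let $a\ge0$. Then $\mathbb E\Phi(-a|Z|)=\mathbb P[Z'>a|Z|]$. This is the Gaussian measure of a planar wedge of angle $2\operatorname{arccot}a$, which equals $\frac1\pi\operatorname{arccot}a$.

## Appendix C. The optimum in fixed dimension

We show that, for each fixed $d\ge10$ and all large $n$, the value $\pi\sqrt{d-2}$ is not an exact minimizer of $\bar L$. This appendix is not used in the proof of the Theorem.

Let $G(b)=\mathbb Ee^{b\gamma}$, and let $\mathbb E_b$ denote expectation under the tilted law with relative density $e^{b\gamma}/G(b)$. The density of $\gamma$ vanishes at its endpoints and has logarithmic derivative $-g$. Integration by parts, as in Stein's identity, gives $\mathbb E_b\,g=b$.

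Fix $b>0$ and let $n\to\infty$ with $d$ fixed, so that $\sqrt n\,m(t)\to\kappa_dtg$. The proofs of Lemmas 1 and 2 give

$$
A(b,t)\to2\Phi(\kappa_d\rho_d(b)t)-1,\qquad1-A(b,t)\le\frac{C_{b,d}}{t^2},\qquad\rho_d(b)=\frac{b\,G(b)}{\sqrt{G(2b)}}.
$$

Moreover $\sqrt n\,p(t)$ is bounded and tends to a positive constant. Dominated convergence in (2) yields $\sqrt n\,\bar L\to C_d/\rho_d(b)$, where $C_d>0$ does not depend on $b$. Now

$$
(\log\rho_d)'(1)=1+\mathbb E_1\gamma-\mathbb E_2\gamma=\mathbb E_2[g-\gamma]-\mathbb E_1[g-\gamma]>0 .
$$

The inequality holds because $g-\gamma$ is strictly increasing in $\gamma$, so that $\partial_b\mathbb E_b[g-\gamma]=\operatorname{Cov}_b(g-\gamma,\gamma)>0$. Hence some $b>1$ has strictly smaller loss than $b=1$ for all large $n$, and the Theorem cannot hold with exact equality.
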